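\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{A sharp threshold for the robustness of Langevin Monte Carlo\\ to $L^2$ score error}
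\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Langevin Monte Carlo driven by a learned score that is accurate only in $L^2$ of the target distribution. From a cold start in dimension $d$, this sampler is known to fail for some Lipschitz scores with error $e^{-\Omega(d)}$, even on a Gaussian target. We show that the required accuracy is governed by the rate at which the learned update expands distances. If the update is nonexpansive and the target satisfies a Poincar\'e inequality with constant $\sigma^2$, a score error $\varepsilon$ causes a total variation error $O(\sigma\varepsilon)$. This holds from every starting point and at all times after a burn-in, with a constant independent of the dimension. No strict contraction, confinement or gradient structure is assumed of the learned score. If the update expands distances at speed $\Lambda$ and the target satisfies a log-Sobolev inequality, the required accuracy is $\sigma\varepsilon=\exp(-\Theta(1+\Lambda^2\sigma^2))$ in the worst case. For a standard Gaussian target and a $(1+h\ell)$-Lipschitz update with step size $h$ and $0\le\ell\le1$, the threshold is $\exp(-\Theta(1+\ell^2d))$. The proof is a Lyapunov recursion in which the Lyapunov function is rebuilt in every round around a set of almost full target measure.
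\end{abstract}

\noindent\textit{\textbf{2020 Mathematics Subject Classification}} 65C05, 60J22, 65C30, 60H35, 68T07

\section{Introduction and scope}

A simple way to generate samples from a distribution $\pi$ on $\R^d$ is to fit a neural network $s$ to the score $\nabla\log\pi$ and to insert it into Langevin Monte Carlo (LMC),
\begin{equation}\label{eq:chain}
Y_{k+1}=T(Y_k)+\xi_{k+1},\qquad T(x)=x+h\,s(x),\qquad \xi_k\sim\mathcal N(0,2hI_d)\ \text{independent}.
\end{equation}
The sampler is a deep residual network which repeats the block $T$ and adds noise between the layers. Score matching controls the error
\[
\varepsilon=\|s-\nabla\log\pi\|_{L^2(\pi)} .
\]
This quantity says almost nothing about $s$ on sets of small measure, and in high dimension the chain usually starts in such a set. Cao, Chen, Sridharan and Wu~\cite{cao} recently showed that the chain can remain there for an exponentially long time, although $s$ is Lipschitz and $\varepsilon$ is exponentially small in $d$. The known positive results, reviewed below, need a good initialization, a stronger error norm, or a quantitative contraction or isoperimetric property of the learned dynamics.

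Two questions remain. Is there a constraint on the network, satisfied by the score of every smooth log-concave target, under which a dimension-free $L^2$ error suffices? And how does the required accuracy deteriorate when the constraint is relaxed? This work answers both. It is enough that $T$ is $1$-Lipschitz. Beyond that, the logarithm of the required accuracy is quadratic in the speed at which $T$ separates points.

\subsection{Related work}

\paragraph{Sampling with a learned score}
Diffusion models tolerate $L^2$ errors when the scores of all noised versions of $\pi$ are available~\cite{chen}. For LMC with a single score, Lee, Lu and Tan~\cite{llt} prove a guarantee under a log-Sobolev inequality over a limited time window. Their admissible error depends on the $\chi^2$-divergence of the initial law from $\pi$, so it is typically exponentially small in $d$ from a cold start. By~\cite{cao}, this cannot be avoided for general Lipschitz scores. Koehler, Lee and Vuong~\cite{klv} work with $L^2$ errors and start the chain at samples from $\pi$. Yang and Wibisono~\cite{yw} obtain bounds for all times under a log-Sobolev inequality, provided that the squared error has an exponential moment. For strongly log-concave targets, errors that are controlled along the trajectory of the sampler are treated in~\cite{dk,miranda}.

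\paragraph{Stability of the learned dynamics}
If $T$ is $(1-mh)$-Lipschitz with $m>0$, a synchronous coupling bounds the effect of the score error by $O(\varepsilon/m)$ in Wasserstein distance. More general perturbation bounds, including bounds for plug-and-play samplers, rest on a contraction rate or on strong dissipativity at large distances, and their constants depend on it~\cite{hz,laumont,renaud}. If $s$ is the score of a model distribution, the error is controlled by the log-Sobolev constant of the \emph{model}~\cite{khr}. A $1$-Lipschitz block comes with none of these constants. In general it need not even have an invariant law. Architectures and training methods for such blocks are developed in~\cite{meunier,pesquet}.

\paragraph{Lyapunov functions and couplings}
Our starting point is the analysis of ResNet-like samplers by Miranda, Sch\"utte, Sommer and Eigel~\cite{miranda}. Building on Altschuler and Talwar~\cite{at}, they run a recursion for an exponential Lyapunov function along the network-driven chain. This controls all intermediate laws, so that the network has to be accurate only where the mass is, and a coarse growth condition is enough elsewhere. Their subject is the size of networks for strongly convex potentials. We carry this principle over to score estimation. We also use the weighted-norm form of Harris' theorem~\cite{hm} as a template, Ollivier's observation that local attraction propagates along geodesics under non-negative curvature~\cite{ollivier}, and Wang's dimension-free Harnack inequality~\cite{wang}, proved by a shifted coupling as in~\cite{atw,fmtt}.

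\subsection{Methodology}

We make the following assumptions on the target and on the network.

\begin{assumption}\label{ass:target}
The target is $\dd\pi\propto e^{-V}\dd x$, where $\nabla V$ is $M$-Lipschitz. It satisfies the Poincar\'e inequality $\Var_\pi(f)\le\sigma^2\int|\nabla f|^2\dd\pi$.
\end{assumption}

We say that $\pi$ satisfies $\mathrm{LSI}(\sigma)$ if $\Ent_\pi(f^2)\le2\sigma^2\int|\nabla f|^2\dd\pi$ for all smooth $f$. This implies the Poincar\'e inequality with the same $\sigma$.

\begin{assumption}\label{ass:drift}
The drift $s$ is continuous and $\|s+\nabla V\|_{L^2(\pi)}\le\varepsilon$. For some $\Lambda\ge0$ and $D\in(0,\infty]$, the block $T$ \emph{expands at speed at most $\Lambda$ up to distance $D$}, that is,
\begin{equation}\label{eq:expansion}
|T(x)-T(y)|\le|x-y|+h\Lambda\qquad\text{whenever }|x-y|\le D .
\end{equation}
\end{assumption}

A $1$-Lipschitz block has $\Lambda=0$ and $D=\infty$. A $(1+h\ell)$-Lipschitz block has $\Lambda=\ell D$ for every finite $D$.

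The Lyapunov function in~\cite{miranda,at} is radial, and it decreases because the drift points towards the mode. In our setting nothing is assumed about the direction of $s$. Moreover, control of $|Y_k|$ would not help, since a ball containing most of the mass also contains the exceptional sets of $s$. We therefore replace the distance from the mode by the distance from a set $A$ of almost full measure, and we let $A$ change from one round of length about $\sigma^2$ to the next.

The mechanism is as follows. From all starting points in another set $B$ of almost full measure, the chain imitates the Langevin diffusion for one round and ends in $A$ with high probability. By a Harnack inequality, the same is true from every point in a neighbourhood of $B$, even though $s$ may be inaccurate there. A point further away is coupled to the nearest point of this neighbourhood. In one round it gains the width of the neighbourhood, and it loses only the expansion allowed by~\eqref{eq:expansion} and a dimension-free Gaussian fluctuation. Under $\mathrm{LSI}(\sigma)$ the width can be of order $\sigma\sqrt{\log(1/\sigma\varepsilon)}$, while the expansion is of order $\Lambda\sigma^2$. Comparing the two gives the threshold.

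\subsection{Contribution}
\begin{itemize}
\item For nonexpansive blocks, Corollary~\ref{cor:nonexp} gives a total variation bound that is linear in the $L^2$ score error, from every starting point and with no upper limit on the running time. To our knowledge, it is the first such bound with a dimension-free constant that depends only on the Poincar\'e constant of the target.
\item For general blocks, Theorem~\ref{thm:general} and Proposition~\ref{prop:gauss} determine the required accuracy up to the constant in the exponent. The exponentially small errors of~\cite{llt,cao} form one end of this scale, and constant errors form the other.
\item Section~\ref{sec:lower} also shows that the linear dependence on $\varepsilon$ and the length of the burn-in cannot be improved, and that the log-Sobolev inequality is needed for large $\Lambda$.
\end{itemize}

\subsection{Main result}

Let $P$ be the transition kernel of~\eqref{eq:chain}, so that $\delta_xP^k$ is the law of $Y_k$ when $Y_0=x$. Let $R(x)$ be the smallest radius such that the closed ball around $x$ has $\pi$-measure at least $1/2$. The next statement summarizes Corollaries~\ref{cor:nonexp} and~\ref{cor:lip} and Section~\ref{sec:lower}.

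\begin{theorem}[Main result]\label{thm:main}
There are universal constants $C,c>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let Assumption~\ref{ass:target} hold and let $T$ be $1$-Lipschitz. For all $x\in\R^d$ and $k\ge0$,
\[
\TV(\delta_xP^k,\pi)\le C\sigma\big(\varepsilon+M\sqrt{hd}\big)+C\exp\Big(\frac{R(x)}{\sigma}-\frac{c\,kh}{\sigma^2}\Big).
\]
\item[(ii)] Let $\pi=\mathcal N(0,I_d)$, $|x|=2\sqrt d$, $0\le\ell\le1$ and $h\le c/d$. If $T$ is $(1+h\ell)$-Lipschitz and $\varepsilon\le e^{-C(1+\ell^2d)}$, then
\[
\TV(\delta_xP^k,\pi)\le\tfrac1{10}\qquad\text{whenever}\qquad C(\sqrt d+\ell^2d)\le kh\le e^{\sqrt d}.
\]
Conversely, there is a $(1+h\ell)$-Lipschitz block with $\varepsilon\le e^{-c(1+\ell^2d)}$ such that $\TV(\delta_xP^k,\pi)\ge\frac18$ for every $k$.
\end{enumerate}
\end{theorem}

In (i), the term $\sigma\varepsilon$ is the price of learning the score, and $\sigma M\sqrt{hd}$ is the usual discretization error obtained from Girsanov's theorem. The last term falls below $\delta$ after a time of order $\sigma R(x)+\sigma^2\log(1/\delta)$. Thus a nonexpansive block which is accurate on the bulk of $\pi$ attracts all of $\R^d$ at a speed of order at least $1/\sigma$.

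Part (ii) locates the transition. A constant error is tolerated up to $\ell\asymp d^{-1/2}$, and an inverse polynomial error up to $\ell\asymp\sqrt{\log(d)/d}$. At $\ell\asymp1$ the error must be exponentially small in $d$, as in~\cite{cao}.

\subsection{Structure of the paper}
Section~\ref{sec:def} fixes the notation and introduces the Lyapunov functions. Section~\ref{sec:blocks} derives two consequences of the expansion bound, and Section~\ref{sec:perturbed} compares the learned chain with the Langevin diffusion over one round. The upper bounds are in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses limitations. All proofs are collected in Appendix~\ref{app}.

\section{Definitions and notation}\label{sec:def}

We write $\pi f=\int f\dd\pi$ and denote the $L^q(\pi)$-norm by $\|\cdot\|_q$. The norm $\|\cdot\|_\infty$ is the supremum over all of $\R^d$, and $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

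\subsection{Langevin diffusion and functional inequalities}

Let $Z$ solve $\dd Z_r=-\nabla V(Z_r)\dd r+\sqrt2\,\dd W_r$. We write $\Prob_x$ and $\Prob_\pi$ for its law when started at $x$ and from $\pi$, and $(S_r)_{r\ge0}$ for its semigroup, which is reversible with respect to $\pi$. We use three classical facts~\cite{bgl,bl}. Under Assumption~\ref{ass:target},
\begin{equation}\label{eq:pi}
\|S_rf-\pi f\|_2\le e^{-r/\sigma^2}\|f\|_2,\qquad
\pi\big(e^{(\varphi-\pi\varphi)/\sigma}\big)\le3\quad\text{for $1$-Lipschitz }\varphi .
\end{equation}
Under $\mathrm{LSI}(\sigma)$, Gross' theorem gives
\begin{equation}\label{eq:hyper}
\|S_rf\|_q\le\|f\|_2\qquad\text{for }2\le q\le1+e^{2r/\sigma^2}.
\end{equation}

Two consequences will be needed. If $\pi(A)\ge1/2$ and $\varphi=\dist(\cdot,A)$, then $(\pi\varphi)^2\le\frac12\pi(\varphi^2)$ by Cauchy--Schwarz. Hence $(\pi\varphi)^2\le\Var_\pi\varphi\le\sigma^2$ and
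\begin{equation}\label{eq:expint}
\pi\big(e^{\dist(\cdot,A)/\sigma}\big)\le3e\le9 .
\end{equation}
Also, $\pi$ has all moments, so integration by parts gives
\begin{equation}\label{eq:Msigma}
1=\pi\big((x_1-\pi x_1)\,\partial_1V\big)\le\sigma\|\partial_1V\|_2=\sigma\,(\pi\,\partial_{11}V)^{1/2}\le\sigma\sqrt M .
\end{equation}

\subsection{Accuracy and time scale}

Put $K=1+\Lambda^2\sigma^2$ and $\eta^2=\varepsilon^2+M^2hd$. The universal constant $C_0\ge1$ in the next assumption is fixed below.

\begin{assumption}\label{ass:small}
Either $\Lambda\sigma\le1/31$, or $\pi$ satisfies $\mathrm{LSI}(\sigma)$. In addition,
\begin{equation}\label{eq:small}
\sigma\varepsilon\le e^{-C_0K},\qquad h\le\frac1{C_0M^2\sigma^2(d+K)} .
\end{equation}
\end{assumption}

By~\eqref{eq:Msigma} and~\eqref{eq:small} we have $h\le\sigma^2$. A \emph{round} consists of $n=\lceil900\sigma^2/h\rceil$ steps. We set
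\begin{equation}\label{eq:param}
\begin{gathered}
t=nh\in[900\sigma^2,901\sigma^2],\qquad\rho=\sqrt t\in[30\sigma,31\sigma],\qquad Q=P^n,\qquad S=S_t,\\
\kappa=\max\{1,\Lambda\rho\},\qquad H=e^{(2\kappa+3)^2},\qquad p=H^{-64}.
\end{gathered}
\end{equation}
Then $\Lambda t\le\kappa\rho$ and $25\le13+12\kappa\le\log H\le25\cdot901\,K$. In view of the last bound, we can fix $C_0$ so large that~\eqref{eq:small} implies
\begin{equation}\label{eq:C0}
36\,t\varepsilon^2\le\frac{p^2}8,\qquad
2^{d/2}\exp\Big(-\frac1{288M^2ht}\Big)\le\frac{p^2}8,\qquad
\rho\eta\le1,\qquad 4H\le e^{C_0K}.
\end{equation}

\subsection{Lyapunov functions}

\begin{definition}[Lyapunov function of a set]
For a non-empty closed set $A\subset\R^d$, let
\[
\cL_A(x)=\exp\Big(\frac{\min\{\dist(x,A),D\}}{\rho}\Big).
\]
\end{definition}

\begin{definition}[Controlled functions]\label{def:G}
The class $\cG$ consists of the bounded Borel functions $g$ for which there is a closed set $A$ with
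\[
\pi(A^c)\le p,\qquad\|g\one_A\|_8\le1,\qquad|g(x)|\le H\cL_A(x)\quad\text{for all }x\in\R^d .
\]
\end{definition}

The class $\cG$ takes the place of the unit ball of a weighted supremum norm in~\cite{hm}. The weight now depends on the function. Note that $\lambda\cG\subset\cG$ for $0\le\lambda\le1$.

\section{Residual blocks with bounded expansion}\label{sec:blocks}

We first describe some networks that satisfy~\eqref{eq:expansion}.

\begin{remark}[Examples]\label{rem:examples}
Let $N$ be any $1$-Lipschitz network, such as a nonexpansive denoiser, and let $s=(N-\mathrm{id})/h_0$. For $h\le h_0$, the block $T$ is a convex combination of $\mathrm{id}$ and $N$, so it is $1$-Lipschitz. If $V$ is convex, the true score has this form with $h_0=1/M$ and the $1$-Lipschitz map $N=\mathrm{id}-\nabla V/M$.

Adding to such a drift a second network whose range has diameter $\Lambda$ gives~\eqref{eq:expansion} with $D=\infty$. This covers multimodal targets. For example, the score of a mixture of unit Gaussians is $-x$ plus a point in the convex hull of the means.
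\end{remark}

The next two lemmas use~\eqref{eq:expansion} but not the accuracy of $s$. The first transfers information from a starting point to its neighbours.

\begin{lemma}[Harnack inequality]\label{lem:harnack}
If $|x-y|\le\min\{D,(\kappa+3)\rho\}$, then every Borel function $v\ge0$ satisfies
\[
Qv(y)\le H^{1/4}\big(Q(v^2)(x)\big)^{1/2}.
\]
\end{lemma}

The second bounds the Lyapunov function after one round from an arbitrary starting point, given one starting point from which $A$ is likely to be reached.

\begin{lemma}[Growth of the Lyapunov function]\label{lem:lyap}
Let $A$ be closed and $Q\one_A(y)\ge1/2$. Then for all $z\in\R^d$ and $\theta>0$,
\[
Q(\cL_A^\theta)(z)\le2\exp\Big(\theta^2+\theta\kappa+\theta\,\frac{|z-y|}\rho\Big).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:blocks}.

\section{Perturbed Langevin Monte Carlo over one round}\label{sec:perturbed}

In this section Assumptions~\ref{ass:target}, \ref{ass:drift} and~\ref{ass:small} are in force. We begin with the exact diffusion. The following lemma is the only place where the two alternatives in Assumption~\ref{ass:small} are distinguished.

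\begin{lemma}[One round of the diffusion]\label{lem:semigroup}
For all bounded Borel functions $u$ and $v\ge0$,
\[
\|Su-\pi u\|_8\le\tfrac1{16}\|u\|_8,\qquad\pi\big(Sv>H\|v\|_2\big)\le p/4 .
\]
\end{lemma}

The score error enters through the next lemma. Its first part is the standard Girsanov estimate, cf.~\cite{chen,klv}. The second part isolates a small set of bad starting points, in the spirit of~\cite{llt}.

\begin{lemma}[Comparison with the diffusion]\label{lem:girsanov}\
\begin{enumerate}
\item[(i)] For all $k\ge0$, $\KL(\pi\,\|\,\pi P^k)\le kh\eta^2/2$.
\item[(ii)] There is a Borel set $B_0$ with $\pi(B_0^c)\le p/4$ such that for all $x\in B_0$ and all bounded Borel $u$,
\[
|Qu(x)-Su(x)|\le\tfrac14\big(S(u^2)(x)\big)^{1/2}+3\sqrt p\,\|u\|_\infty .
\]
\end{enumerate}
\end{lemma}

The proofs are in Appendix~\ref{app:perturbed}.

\section{Convergence under expansion constraints}\label{sec:upper}

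\subsection{The Lyapunov recursion}

Up to an additive constant, one round of the learned chain halves a controlled function. The set in Definition~\ref{def:G} changes in the process, but the bound $p$ on its complement does not. For this reason the exceptional sets of different rounds do not add up.

\begin{proposition}[Contraction of controlled functions]\label{prop:contract}
Let Assumptions~\ref{ass:target}, \ref{ass:drift} and~\ref{ass:small} hold and let $g\in\cG$.
\begin{enumerate}
\item[(i)] If $\|g\|_\infty\le\frac14He^{D/\rho}$, then $2(Qg-c)\in\cG$ for some $c\in\R$.
\item[(ii)] $|\pi Qg-\pi g|\le2\rho\eta$.
\end{enumerate}
\end{proposition}

Iterating the proposition gives the general bound.

\begin{theorem}[LMC with an $L^2$-accurate score]\label{thm:general}
Let Assumptions~\ref{ass:target}, \ref{ass:drift} and~\ref{ass:small} hold. For all $k\ge0$ and all $x$ with $2R(x)\le D$,
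\begin{equation}\label{eq:main}
\begin{aligned}
\TV(\delta_xP^k,\pi)\le{}&140\,\sigma\big(\varepsilon+M\sqrt{hd}\big)
+\exp\Big(C_0K+\frac{R(x)}{30\sigma}-\frac{kh}{1300\sigma^2}\Big)\\
&+\Big(24+\frac{kh}{\sigma^2}\Big)e^{-D/(62\sigma)} .
\end{aligned}
\end{equation}
The last term is zero if $D=\infty$.
\end{theorem}

The speed $\Lambda$ sets the threshold for $\varepsilon$, but it does not appear in the first term of~\eqref{eq:main}. Below the threshold the score error is not amplified. The step size and the burn-in depend only polynomially on $\Lambda$.

\subsection{Nonexpansive and Lipschitz blocks}

\begin{corollary}[Nonexpansive blocks]\label{cor:nonexp}
Let Assumption~\ref{ass:target} hold and let $T$ be $1$-Lipschitz. With a universal constant $C$, for all $h>0$, $x\in\R^d$ and $k\ge0$,
\[
\TV(\delta_xP^k,\pi)\le C\sigma\big(\varepsilon+M\sqrt{hd}\big)+C\exp\Big(\frac{R(x)}{30\sigma}-\frac{kh}{1300\sigma^2}\Big).
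\]
In particular, every invariant law $\mu$ of $P$ satisfies $\TV(\mu,\pi)\le C\sigma(\varepsilon+M\sqrt{hd})$.
\end{corollary}

\begin{corollary}[Lipschitz blocks]\label{cor:lip}
Let Assumption~\ref{ass:target} and $\mathrm{LSI}(\sigma)$ hold, and let $T$ be $(1+h\ell)$-Lipschitz with $\ell\ge0$. Let $\delta\in(0,\frac12]$, $R\ge\max\{R(x),\sigma\log(1/\delta)\}$ and $K'=1+(\ell\sigma R)^2$. There is a universal constant $C$ such that
\[
\sigma\varepsilon\le\delta e^{-CK'}\qquad\text{and}\qquad h\le\frac{\delta^2}{CM^2\sigma^2(d+K')}
\]
imply $\TV(\delta_xP^k,\pi)\le\delta$ whenever $C(\sigma R+\sigma^2K')\le kh\le\sigma^2e^{R/\sigma}$.
\end{corollary}

For $\ell\sigma^2\le1$, this time window is non-empty once $R/\sigma$ exceeds a universal constant. The results also hold in continuous time, which is the setting of~\cite{cao}. There the case $\Lambda=0$ means that $-s$ is monotone.

\begin{corollary}[Continuous time]\label{cor:cont}
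Let Assumption~\ref{ass:target} hold. Let $s$ be Lipschitz, with $\langle s(x)-s(y),x-y\rangle\le\Lambda|x-y|$ for $|x-y|\le D$. Suppose that $\sigma\varepsilon<e^{-C_0K}$, and that $\Lambda\sigma<1/31$ or $\mathrm{LSI}(\sigma)$ holds. If $2R(x)\le D$, then the law at time $r$ of the solution of $\dd Y=s(Y)\dd r+\sqrt2\,\dd W$, $Y_0=x$, satisfies~\eqref{eq:main} with $kh$ replaced by $r$ and without the term $M\sqrt{hd}$.
\end{corollary}

The results of this section are proved in Appendix~\ref{app:upper}.

\section{Lower bounds}\label{sec:lower}

\subsection{Gaussian distribution}

Let $\pi=\mathcal N(0,I_d)$, so that $M=\sigma=1$. As in~\cite{llt,cao}, we change the score on a set of small measure, but now with a prescribed expansion. For $a\ge2$ and $0\le\ell\le1$, let
\begin{equation}\label{eq:example}
s(x)=-(\beta(x_1),x_2,\dots,x_d),\qquad
\beta(u)=\begin{cases}u,&u\le a,\\ \max\{a-\ell(u-a),\,-a\},&u>a.\end{cases}
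\end{equation}

\begin{proposition}[Sharpness of the threshold]\label{prop:gauss}
Let $h\le1$. The block defined by~\eqref{eq:example} is $(1+h\ell)$-Lipschitz, it satisfies~\eqref{eq:expansion} with $\Lambda=2a$ and $D=\infty$, and $\varepsilon\le e^{-a^2/8}$. Moreover:
\begin{enumerate}
\item[(i)] If $\ell>0$ and $x_1\ge4a/\ell$, then $\TV(\delta_xP^k,\pi)\ge1-2e^{-a^2}$ for all $k$.
\item[(ii)] If $\ell>0$, then $\TV(\delta_xP^k,\pi)\to1$ as $k\to\infty$, for every $x$.
\item[(iii)] If $\ell=0$, $x_1>0$ and $kh\le x_1/(4a)$, then $\TV(\delta_xP^k,\pi)\ge1-e^{-ax_1/16}-e^{-x_1^2/8}$.
\end{enumerate}
\end{proposition}

By (i), the sampler can fail with $\varepsilon\le e^{-\Lambda^2/32}$. Taking $a=\ell|x|/4$, it can also fail with $\varepsilon\le e^{-\ell^2|x|^2/128}$. These match the exponents in Theorem~\ref{thm:general} and Corollary~\ref{cor:lip}. By (ii), some upper limit on the running time is necessary for every $\ell>0$, however small $\varepsilon$ is. By (iii), a burn-in proportional to the initial distance is necessary for nonexpansive blocks at any fixed accuracy.

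\begin{remark}[Linear dependence on $\varepsilon$]\label{rem:linear}
Let $s(x)=-x+\varepsilon e_1$ with $\varepsilon,h\le1$. The block is $1$-Lipschitz. If $x_1\ge\varepsilon$, the first coordinate of $Y_k$ is Gaussian with mean at least $\varepsilon$ and variance at most $2$. The event that it is positive shows that $\TV(\delta_xP^k,\pi)\ge\varepsilon/4$ for all $k$.
\end{remark}

\subsection{Distribution with exponential tails}

Under a Poincar\'e inequality alone, the condition $\Lambda\sigma\le1/31$ can be relaxed only by a constant factor.

\begin{proposition}\label{prop:exp}
Let $d=1$, $V(x)=\sqrt{1+x^2}$ and $h\le1$. Assumption~\ref{ass:target} holds with $M=1$ and $\sigma^2=4e$. For every $\varepsilon>0$ there are a drift satisfying Assumption~\ref{ass:drift} with $\Lambda=2$ and $D=\infty$, and a point $x$, such that $\TV(\delta_xP^k,\pi)\ge1-\varepsilon$ for all $k$.
\end{proposition}

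The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

The failure of LMC under small $L^2$ score errors requires a learned update that expands distances. For nonexpansive updates, the score error contributes $O(\sigma\varepsilon)$ in total variation in every dimension. For updates that expand at speed $\Lambda$ on a log-Sobolev target, the same bound holds below a threshold $\sigma\varepsilon=\exp(-\Theta(1+\Lambda^2\sigma^2))$, and this threshold is sharp for the Gaussian.

The constant $C_0$ produced by the proof is very large, so the results identify the scaling and do not give practical numerical tolerances. We make no claim that the discretization term $\sigma M\sqrt{hd}$ is optimal. Finally, the analysis takes $\varepsilon$ as given. How many samples and parameters a Lipschitz-constrained architecture needs to reach a given $\varepsilon$ is a separate question.

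\appendix
\section{Proofs of main results}\label{app}

\subsection{Residual blocks with bounded expansion}\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
Let $Y$ be the chain~\eqref{eq:chain} started at $x$, and put $\alpha=|x-y|/n+h\Lambda$. Define $Y'_0=y$ and
\[
Y'_{k+1}=T(Y'_k)+u_k+\xi_{k+1},
\]
where $u_k$ has the direction of $T(Y_k)-T(Y'_k)$ and length $\min\{\alpha,|T(Y_k)-T(Y'_k)|\}$. By~\eqref{eq:expansion} and induction, $|Y'_k-Y_k|\le(1-k/n)|x-y|\le D$ for $k\le n$. In particular $Y'_n=Y_n$.

The vector $u_k$ is determined by $\xi_1,\dots,\xi_k$. Hence, under the probability measure with density
\[
\mathcal E=\exp\Big(-\sum_{k<n}\frac{\langle u_k,\xi_{k+1}\rangle}{2h}-\sum_{k<n}\frac{|u_k|^2}{4h}\Big),
\]
the vectors $u_k+\xi_{k+1}$ are independent with law $\mathcal N(0,2hI_d)$, and $Y'$ is the chain started at $y$. It follows that
\[
Qv(y)=\E[\mathcal E\,v(Y_n)]\le(\E\,\mathcal E^2)^{1/2}\big(Q(v^2)(x)\big)^{1/2}.
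\]
Now $\mathcal E^2$ is the corresponding density for the shifts $2u_k$, multiplied by $\exp(\sum_k|u_k|^2/2h)$. Since $n\alpha=|x-y|+\Lambda t\le(2\kappa+3)\rho$, we get
\[
\E\,\mathcal E^2\le\exp\Big(\frac{(n\alpha)^2}{2t}\Big)\le H^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Let $F(z,\xi)$ be the position after $n$ steps from $z$ with noise $\xi=(\xi_1,\dots,\xi_n)\in\R^{nd}$. We claim that
\begin{equation}\label{eq:pathlip}
\min\{|F(z,\xi)-F(y,\xi')|,D\}\le|z-y|+\Lambda t+\sqrt n\,|\xi-\xi'| .
\end{equation}
This is trivial if the right-hand side is at least $D$. Otherwise, \eqref{eq:expansion} and induction show that after $k\le n$ steps the two trajectories are at distance at most $|z-y|+kh\Lambda+\sum_{i\le k}|\xi_i-\xi'_i|$. By Cauchy--Schwarz this is at most the right-hand side of~\eqref{eq:pathlip}, and in particular less than $D$.

The closed set $E=\{\xi':F(y,\xi')\in A\}$ has measure at least $1/2$ under $\mathcal N(0,2hI_{nd})$. Put $\zeta=\dist(\xi,E)/\sqrt h$. Minimizing~\eqref{eq:pathlip} over $\xi'\in E$ gives
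\[
\log\cL_A(F(z,\xi))\le|z-y|/\rho+\kappa+\zeta .
\]
By the Gaussian isoperimetric inequality (see~\cite{bgl}), $\Prob(\zeta>\sqrt2\,r)\le\Prob(\gamma>r)$ for all $r\ge0$, where $\gamma\sim\mathcal N(0,1)$. Therefore $\E e^{\theta\zeta}\le\frac12+e^{\theta^2}\le2e^{\theta^2}$.
\end{proof}

\subsection{Perturbed Langevin Monte Carlo over one round}\label{app:perturbed}

\begin{proof}[Proof of Lemma~\ref{lem:semigroup}]
The operator $u\mapsto Su-\pi u$ has norm at most $e^{-900}$ on $L^2(\pi)$ by~\eqref{eq:pi}, and at most $2$ on $L^\infty(\pi)$. By the Riesz--Thorin theorem, its norm on $L^8(\pi)$ is at most $2e^{-225}\le1/16$.

For the second claim we may assume $\|v\|_2=1$. If $\Lambda\sigma\le1/31$, then $\kappa=1$, $H=e^{25}$ and $p=e^{-1600}$. Since $\pi v\le1$, Chebyshev's inequality and~\eqref{eq:pi} give $\pi(Sv>H)\le e^{-1800}\le p/4$. Under $\mathrm{LSI}(\sigma)$, we have $\|Sv\|_{65}\le1$ by~\eqref{eq:hyper}. Thus $\pi(Sv>H)\le H^{-65}\le p/4$.
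\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:girsanov}]
\emph{Increments of the diffusion.} We use the forward--backward decomposition of Lyons and Zheng~\cite{lz}. Under $\Prob_\pi$, the vector $Z_r-Z_0+\int_0^r\nabla V(Z_q)\dd q$ has law $\mathcal N(0,2rI_d)$. By reversibility, so does $Z_0-Z_r+\int_0^r\nabla V(Z_q)\dd q$. Subtracting, we see that $Z_r-Z_0$ is the average of two vectors with law $\mathcal N(0,2rI_d)$. By convexity, for $r\le h$,
\begin{equation}\label{eq:incr}
\E_\pi|Z_r-Z_0|^2\le2dr,\qquad\E_\pi\exp\Big(\frac{|Z_r-Z_0|^2}{8h}\Big)\le2^{d/2}.
\end{equation}

\emph{The accumulated drift error.} Let $\chi(r)=h\lfloor r/h\rfloor$, and define
\[
b_r=s(Z_{\chi(r)})+\nabla V(Z_r),\qquad G_r=\int_0^r|b_q|^2\dd q .
\]
Then $G_r\le2G'_r+2G''_r$, where
\[
G'_r=\int_0^r|(s+\nabla V)(Z_{\chi(q)})|^2\dd q,\qquad G''_r=M^2\int_0^r|Z_q-Z_{\chi(q)}|^2\dd q .
\]
Stationarity and~\eqref{eq:incr} give $\E_\pi G'_r\le r\varepsilon^2$ and $\E_\pi G_{kh}\le2kh\eta^2$. Jensen's inequality in the time variable gives $\E_\pi\exp(G''_t/(8M^2ht))\le2^{d/2}$. By Markov's inequality and~\eqref{eq:C0},
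\begin{equation}\label{eq:Gtail}
\Prob_\pi(G_t\ge\tfrac19)\le\Prob_\pi(G'_t\ge\tfrac1{36})+\Prob_\pi(G''_t\ge\tfrac1{36})\le p^2/4 .
\end{equation}

\emph{Change of measure.} Fix a horizon $kh$ and a level $m>0$. Let $\tau=kh\wedge\inf\{r:G_r\ge m\}$ and
\[
\mathcal E_m=\exp\Big(\frac1{\sqrt2}\int_0^\tau\langle b_r,\dd W_r\rangle-\frac14G_\tau\Big).
\]
Since $G_\tau\le m$, we have $\E\,\mathcal E_m=1$ and $\E\,\mathcal E_m^2\le e^{m/2}$ for any initial law. By Girsanov's theorem, under the measure $\Prob^m$ with density $\mathcal E_m$ there is a Brownian motion $\widetilde W$ such that $\dd Z_r=s(Z_{\chi(r)})\dd r+\sqrt2\,\dd\widetilde W_r$ on $[0,\tau]$. Let $\widetilde Z$ solve this equation on all of $[0,kh]$, with $\widetilde Z_0=Z_0$. At the grid times, $\widetilde Z$ is the chain~\eqref{eq:chain}. It agrees with $Z$ up to time $\tau$, so $\widetilde Z_{kh}=Z_{kh}$ on the event $\{G_{kh}<m\}$.

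\emph{Proof of (i).} Start from $\pi$. Then $\KL(\Prob_\pi\|\Prob^m)=\frac14\E_\pi G_\tau\le kh\eta^2/2$. The event $\{G_{kh}\ge m\}$ is unchanged if $G$ is computed along $\widetilde Z$ instead of $Z$. The law of $\widetilde Z$ does not depend on $m$, and $G_{kh}$ is finite along every continuous path. Hence $\Prob^m(G_{kh}\ge m)\to0$ as $m\to\infty$, and the law of $Z_{kh}$ under $\Prob^m$ converges to $\pi P^k$. Data processing and lower semicontinuity of the relative entropy give (i).

\emph{Proof of (ii).} Take $k=n$ and $m=1/9$. Let $B_0=\{x:\Prob_x(G_t\ge1/9)\le p\}$. By~\eqref{eq:Gtail}, $\pi(B_0^c)\le p/4$. Start from $x\in B_0$. By Cauchy--Schwarz, $\Prob^m(G_t\ge m)\le\sqrt{2p}$, and therefore
\[
\big|Qu(x)-\E_x[\mathcal E_m\,u(Z_t)]\big|\le2\sqrt{2p}\,\|u\|_\infty\le3\sqrt p\,\|u\|_\infty .
\]
Since $\E_x(\mathcal E_m-1)^2\le e^{1/18}-1\le1/16$, we also have
\[
\big|\E_x[\mathcal E_m\,u(Z_t)]-Su(x)\big|\le\tfrac14\big(S(u^2)(x)\big)^{1/2}.\qedhere
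\]
\end{proof}

\subsection{Convergence under expansion constraints}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Let $A$ be a set for $g$ as in Definition~\ref{def:G}. Write $u=g\one_A$, $w=g\one_{A^c}$ and $c=\pi u$. Then $|u|\le H$, $\|u\|_8\le1$ and $|c|\le1$.

\emph{Step 1: the new set.} We have $\|u^4\|_2\le1$ and $\|\one_{A^c}\|_2\le\sqrt p$. By Lemmas~\ref{lem:semigroup} and~\ref{lem:girsanov}, the set
\[
B_0\cap\{S(u^4)\le H\}\cap\{S\one_{A^c}\le H\sqrt p\}
\]
has measure at least $1-3p/4$. By inner regularity it contains a compact set $B$ with $\pi(B^c)\le p$. We apply Lemma~\ref{lem:girsanov}(ii) to $u^2$ and to $\one_{A^c}$, and use $Sv\le(S(v^2))^{1/2}$. On $B$ this gives
\begin{align}
Q(u^2)&\le\tfrac54\big(S(u^4)\big)^{1/2}+3H^2\sqrt p\le2H^{1/2},\label{eq:onB}\\
Q\one_{A^c}&\le\tfrac54\big(S\one_{A^c}\big)^{1/2}+3\sqrt p\le2H^{1/2}p^{1/4}.\notag
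\end{align}

\emph{Step 2: points near $B$.} Call $y$ \emph{near} if $\dist(y,B)\le\min\{D,(\kappa+3)\rho\}$. For near $y$, Lemma~\ref{lem:harnack} and Step~1 give
\begin{equation}\label{eq:near}
Q|u|(y)\le\sqrt{2H},\qquad Q\one_{A^c}(y)\le\sqrt{2H}\,p^{1/8}\le H^{-7}.
\end{equation}
In particular, Lemma~\ref{lem:lyap} applies to every near $y$. With $z=y$ and $\theta=4$, it gives $Q(\cL_A^4)(y)\le2e^{16+4\kappa}\le H$. By Cauchy--Schwarz,
\begin{equation}\label{eq:w}
Q(w^2)(y)\le H^2\big(Q\one_{A^c}(y)\big)^{1/2}\big(Q(\cL_A^4)(y)\big)^{1/2}\le H^{-1}\qquad\text{for near }y .
\end{equation}

\emph{Step 3: the pointwise bound in (i).} We show that $|Qg(z)-c|\le\frac12H\cL_B(z)$ for every $z$. There are three cases.

If $z$ is near, then~\eqref{eq:near} and~\eqref{eq:w} give $|Qg(z)-c|\le\sqrt{2H}+H^{-1/2}+1\le H/2$.

Suppose that $(\kappa+3)\rho<\dist(z,B)\le D$. Let $x\in B$ be closest to $z$, and let $y$ be the point of the segment $[x,z]$ at distance $(\kappa+3)\rho$ from $x$. Then $y$ is near, and $|z-y|/\rho=\dist(z,B)/\rho-\kappa-3$. Lemma~\ref{lem:lyap} with $\theta=1$ yields the drift inequality
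\[
Q\cL_A(z)\le2e^{-2}\cL_B(z)\le\tfrac13\cL_B(z).
\]
Hence $|Qg(z)-c|\le\frac13H\cL_B(z)+1\le\frac12H\cL_B(z)$.

Finally, if $\dist(z,B)>D$, then $\cL_B(z)=e^{D/\rho}$. The hypothesis of (i) gives $|Qg(z)-c|\le\frac14H\cL_B(z)+1\le\frac12H\cL_B(z)$.

\emph{Step 4: the integral bound in (i).} Write $Qg-c=(Su-\pi u)+(Qu-Su)+Qw$. Note that $\|(S(u^2))^{1/2}\|_8=\|S(u^2)\|_4^{1/2}\le\|u\|_8\le1$. By Lemma~\ref{lem:semigroup}, Lemma~\ref{lem:girsanov}(ii) and~\eqref{eq:w},
\[
\|(Qg-c)\one_B\|_8\le\tfrac1{16}+\big(\tfrac14+3H\sqrt p\big)+H^{-1/2}\le\tfrac12 .
\]
Together with Step~3, this shows that $2(Qg-c)\in\cG$, with the set $B$.

\emph{Step 5: proof of (ii).} We first bound the second moments of $g$ under $\pi$ and $\pi Q$. Since $4/\rho\le1/\sigma$, Cauchy--Schwarz and~\eqref{eq:expint} give
\[
\int_{E^c}e^{2\dist(z,E)/\rho}\,\dd\pi(z)\le3\sqrt p\qquad\text{for }E\in\{A,B\}.
\]
Thus $\pi(g^2)\le1+3H^2\sqrt p\le2$. By the first inequality in~\eqref{eq:onB} and by~\eqref{eq:w},
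\[
\int_BQ(g^2)\,\dd\pi\le\tfrac54+3H^2\sqrt p+H^{-1}.
\]
For $z\notin B$, apply Lemma~\ref{lem:lyap} with $\theta=2$ and with $y\in B$ closest to $z$. This gives
\[
Q(g^2)(z)\le2H^2e^{4+2\kappa}e^{2\dist(z,B)/\rho}\le H^3e^{2\dist(z,B)/\rho}.
\]
The integral of $Q(g^2)$ over $B^c$ is therefore at most $3H^3\sqrt p$, and altogether $\pi Q(g^2)\le2$.

Let $q_0$ and $q_1$ be the Lebesgue densities of $\pi$ and $\pi Q$. By Lemma~\ref{lem:girsanov}(i), we have $\int(\sqrt{q_1}-\sqrt{q_0})^2\le\KL(\pi\|\pi Q)\le t\eta^2/2$. Cauchy--Schwarz now gives
\[
|\pi Qg-\pi g|^2\le\int(\sqrt{q_1}-\sqrt{q_0})^2\int g^2(\sqrt{q_1}+\sqrt{q_0})^2\le\frac{t\eta^2}2\cdot8=(2\rho\eta)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $f$ be Borel with $0\le f\le1$. Put
\[
N_*=12H^{-1}e^{-D/\rho},\qquad N_j=\max\{2^{-j},N_*\}\le1 .
\]
We claim that there are constants $c_j$ such that $g_j=(Q^jf-c_j)/N_j\in\cG$ for all $j\ge0$. For $j=0$ take $c_0=0$ and $A=\R^d$.

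Suppose that $g_j\in\cG$. Its set $A$ has measure at least $1/2$ and $\|g_j\one_A\|_8\le1$, so $|g_j|\le2$ at some point. Since $Q^jf$ takes values in $[0,1]$, it follows that $\|Q^jf-c_j\|_\infty\le1+2N_j\le3$. Hence $\|g_j\|_\infty\le3/N_j\le\frac14He^{D/\rho}$. Proposition~\ref{prop:contract}(i) provides $c$ with $2(Qg_j-c)\in\cG$. Set $c_{j+1}=c_j+cN_j$. Then $g_{j+1}=(N_j/N_{j+1})(Qg_j-c)$, which lies in $\cG$ because $N_j/N_{j+1}\le2$. This proves the claim.

The closed ball of radius $R=R(x)$ around $x$ meets every set of measure at least $1-p$. Thus $|g_j(x)|\le He^{R/\rho}$. Also $|\pi g_j|\le2$ by Step~5 above. Therefore
\begin{equation}\label{eq:forget}
|Q^jf(x)-\pi Q^jf|\le2He^{R/\rho}N_j\le2He^{R/\rho}\,2^{-j}+24\,e^{(R-D)/\rho}.
\end{equation}
By telescoping and Proposition~\ref{prop:contract}(ii),
\begin{equation}\label{eq:bias}
|\pi Q^jf-\pi f|\le\sum_{i<j}N_i\,|\pi Qg_i-\pi g_i|\le2\rho\eta\,\big(2+je^{-D/\rho}\big).
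\end{equation}

Now write $k=jn+i$ with $0\le i<n$, and take $f=P^i\one_E$ for a Borel set $E$. Pinsker's inequality and Lemma~\ref{lem:girsanov}(i) give $|\pi f-\pi(E)|\le\rho\eta/2$. Adding~\eqref{eq:forget} and~\eqref{eq:bias}, we obtain
\[
\TV(\delta_xP^k,\pi)\le\tfrac92\rho\eta+2He^{R/\rho}\,2^{-j}+24\,e^{(R-D)/\rho}+2\rho\eta\,j\,e^{-D/\rho}.
\]
We have $30\sigma\le\rho\le31\sigma$, $R\le D/2$, $j\le kh/(900\sigma^2)$ and $2^{-j}\le2\cdot2^{-kh/t}\le2e^{-kh/(1300\sigma^2)}$. Together with the last two bounds in~\eqref{eq:C0}, this gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonexp}]
Take $\Lambda=0$ and $D=\infty$, so that $K=1$. If~\eqref{eq:small} holds, apply Theorem~\ref{thm:general}. Otherwise $\sigma(\varepsilon+M\sqrt{hd})$ is bounded below by a positive universal constant, and the bound is trivial for large $C$. For an invariant law $\mu$, use $\TV(\mu,\pi)\le\int\TV(\delta_xP^k,\pi)\,\dd\mu(x)$ and let $k\to\infty$. The integrand is bounded by $1$, so the reverse Fatou lemma applies.
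\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Take $D=1000R$ and $\Lambda=\ell D$, so that $K\le10^6K'$. For $C$ large, Assumption~\ref{ass:small} holds and the first term of~\eqref{eq:main} is at most $\delta/3$. So is the second, since $\log(3/\delta)\le R/\sigma+2K'$. The third is at most $25e^{R/\sigma}e^{-16R/\sigma}\le25\,\delta^{15}\le\delta/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Let $L$ be a Lipschitz constant of $s$, and assume first that $D<\infty$. For $|x-y|\le D$,
\[
|T(x)-T(y)|^2\le|x-y|^2+2h\Lambda|x-y|+h^2L^2D|x-y| .
\]
Hence~\eqref{eq:expansion} holds with $\Lambda+hL^2D/2$ in place of $\Lambda$. Since the hypotheses are strict inequalities, Theorem~\ref{thm:general} applies with $h=r/k$ for all large $k$. The Euler scheme converges in law, and total variation is lower semicontinuous under weak convergence. This gives the claim. If $D=\infty$, apply it for finite $D$ and let $D\to\infty$.
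\end{proof}

\subsection{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The block acts coordinatewise with slopes in $[1-h,1+h\ell]$, so it is $(1+h\ell)$-Lipschitz. The function $\min\{u,a\}-\beta(u)$ takes values in $[0,2a]$, and the block built from $\min\{u,a\}$ is $1$-Lipschitz. This gives~\eqref{eq:expansion} with $\Lambda=2a$ and $D=\infty$. Since $|\beta(u)-u|\le2(u-a)_+$ and $a\ge2$,
\[
\varepsilon^2\le4\int_0^\infty v^2\,\frac{e^{-(v+a)^2/2}}{\sqrt{2\pi}}\,\dd v\le2e^{-a^2/2}\le e^{-a^2/4}.
\]
Let $U_k$ denote the first coordinate of $Y_k$, which is itself a Markov chain.

(i) We have $\beta=-a$ on $[3a/\ell,\infty)$. While $U$ stays in this interval, it is a random walk with increments $\mathcal N(ah,2h)$, and $e^{-aU_k}$ is a martingale. By the maximal inequality, $U$ ever leaves the interval with probability at most $e^{-a^2/\ell}\le e^{-a^2}$. Under $\pi$, the first coordinate lies in the interval with probability at most $e^{-9a^2/2}\le e^{-a^2}$.

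(ii) Let $\tau$ be the first time with $U_k\ge4a/\ell$. For $u<4a/\ell$ we have $|u-h\beta(u)|\le(1-h)|u|+8ah/\ell$, so $\E[|U_k|\one_{\tau>k}]$ is bounded in $k$. By Fatou's lemma, on $\{\tau=\infty\}$ the chain almost surely visits some bounded interval infinitely often. From a bounded interval, the next step exceeds $4a/\ell$ with probability bounded below. Hence $\tau<\infty$ almost surely, from every starting point. After time $\tau$, with probability at least $1-e^{-a^2}$ the chain never leaves $[3a/\ell,\infty)$, and then it tends to $+\infty$ by the law of large numbers. Otherwise we repeat the argument. Thus $U_k\to\infty$ almost surely, which proves (ii).

(iii) Since $\beta\le a$, the variable $U_k$ is at least $3x_1/4$ plus the sum of the first coordinates of $\xi_1,\dots,\xi_k$. This sum is a centred Gaussian with variance $2kh\le x_1/(2a)$. Hence $\Prob(U_k\le x_1/2)\le e^{-ax_1/16}$. Under $\pi$, the first coordinate exceeds $x_1/2$ with probability at most $e^{-x_1^2/8}$.
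\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
We have $0\le V''\le1$ and $0\le V(x)-|x|\le1$. The two-sided exponential law has Poincar\'e constant $4$, so the Holley--Stroock perturbation bound gives $\sigma^2=4e$; see~\cite{bgl}. For $a>0$ let
\[
s(x)=-V'(x)+2\min\{(x-a)_+,1\}.
\]
The map $x-hV'(x)$ is $1$-Lipschitz, so~\eqref{eq:expansion} holds with $\Lambda=2$ and $D=\infty$. The score error is at most $2\pi((a,\infty))^{1/2}$. On $[a+1,\infty)$ we have $s\ge1$, so $e^{-Y_k}$ is a supermartingale while the chain stays there. Started at $x=2a+1$, the chain ever leaves this interval with probability at most $e^{-a}$. Thus $\TV(\delta_xP^k,\pi)\ge1-e^{-a}-\pi((a,\infty))$ for all $k$. It remains to take $a$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Corollary~\ref{cor:nonexp}. In (ii), Markov's inequality gives $R(x)\le|x|+\sqrt{2d}\le4\sqrt d$. The upper bound is Corollary~\ref{cor:lip} with $\delta=1/10$ and $R=4\sqrt d$. For the converse, rotate so that $x=2\sqrt d\,e_1$. If $\ell\sqrt d\ge4$, use Proposition~\ref{prop:gauss}(i) with $a=\ell\sqrt d/2$, for which $\varepsilon\le e^{-\ell^2d/32}$. If $\ell\sqrt d<4$, use Remark~\ref{rem:linear} with $\varepsilon=1/2$.
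\end{proof}

\end{document}
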